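# SHARP LIMITS OF THE KANTOROVICH RELAXATION FOR DIAGONAL GROMOV-WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Enhanced Gromov-Wasserstein Barycenter (EGWB) method clusters a graph with $N$ nodes by transporting it to a learned diagonal target with $K\ge2$ nodes. It relaxes the search for a mapping to a search for a transport plan, which loses nothing for positive semidefinite inputs. We determine how far this exactness extends to loopless adjacency matrices with uniform node masses. For unweighted directed graphs, the gap between the two optimal values is $O(K^{1/3}N^{-4/3})$, and we construct examples of this order for $K\le N/100$. For unweighted undirected graphs, some optimal plan has at most $N+2K-3$ nonzero entries, and this number is best possible for every $K$. For undirected graphs with edge weights in a fixed interval $[w,1]$ and $K\le N/100$, the worst gap has order $K/N^2$ if $w>1/2$ and order $1/N$ if $w<1/2$. For fixed $K$ we find its order throughout the transition.

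## 1 INTRODUCTION

The Gromov-Wasserstein (GW) distance (Mémoli, 2011) compares two spaces through a coupling that distorts their pairwise relations as little as possible. When one space is a large graph and the other has only $K$ points, the coupling is a soft clustering of the graph.

**GW for graph partitioning** Xu et al. (2019) proposed this approach with a prescribed target. Chowdhury & Needham (2021) combined it with heat kernels, and Vincent-Cuaz et al. (2022) freed the cluster sizes. The EGWB paper (Anonymous) also learns the diagonal entries of the target. Its model is a Monge problem over hard clusterings, which it solves through a Kantorovich relaxation.

That paper justifies the relaxation under conditions that require a positive semidefinite input or a sufficiently large diagonal. A nonzero loopless adjacency matrix has neither property. Yet adjacency matrices are the inputs that tie the model to classical cut problems. The best earlier bound we know on the cost of rounding is the $O(1/N)$ estimate of Dufour et al. (2026). We ask how much of the exactness result can be recovered for these inputs.

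**Contributions** We prove lower bounds together with upper bounds that match them. For digraphs, the worst gap has order $K^{1/3}N^{-4/3}$ when $K\le N/100$. For simple undirected graphs, an optimal plan need split at most $2K-3$ nodes, however large the graph is, and some graphs force exactly that many. The difference is explained by a threshold for weighted graphs, which occurs when the largest edge weight is twice the smallest. A symmetrized digraph has weights $1$ and $1/2$, so it lies exactly on this threshold.

## 2 HARD AND SOFT PARTITIONING BASED ON GW

**The EGWB model** For a data matrix $D\in\mathbb R^{N\times N}$ and a target $D'=\mathrm{diag}(a_1,\dots,a_K)$ with $a_j\ge0$, let

$$\mathcal E_{D,D'}(\pi)=\sum_{i,i',j,j'}(D_{ii'}-D'_{jj'})^2\pi_{ij}\pi_{i'j'}.$$

The Kantorovich problem minimizes this energy over $D'$ and all $\pi\ge0$ with $\pi\mathbf 1_K=\mathbf 1_N/N$. The Monge problem also requires one nonzero entry per row. Both allow empty clusters. A node is *split* if its row has several nonzero entries.

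Put $W=(D+D^\top)/2$ and $X=N\pi$. Let $x_j$ be column $j$ of $X$, and let $s_j=\mathbf 1^\top x_j$. Then

$$N^2\mathcal E_{D,D'}(\pi)=\|D\|_F^2+\sum_j\left(a_j^2s_j^2-2a_j\,x_j^\top Wx_j\right).\tag{1}$$

If $W$ is entrywise nonnegative or positive semidefinite, the best $a_j$ is the *density* $x_j^\top Wx_j/s_j^2$, which we set to zero for an empty cluster. Both problems therefore maximize

$$\Phi(X)=\sum_jd(x_j)^2,\qquad d(x)=\frac{x^\top Wx}{\mathbf 1^\top x},\qquad d(0)=0.$$

**Semidefinite inputs** If $W\succeq0$, then $d$ is nonnegative and convex. Hence $\Phi$ is convex and a hard clustering is optimal. This elementary observation covers every heat kernel. Van Assel et al. (2023) prove a corresponding result for unconstrained targets. Definiteness also underlies the sparsity results of Chowdhury & Needham (2021) and Vayer (2026). Murray & Pickarski (2025) and Beier & Eckstein (2026) obtain Monge maps for costs built from inner products.

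**Adjacency inputs** For simple graphs and a target $B\in[0,1]^{K\times K}$, Dufour et al. (2026) bound the loss from rounding a local minimizer by $\|B\|_\infty^2/N$. They also observe numerically that very few nodes are split.

## 3 SHARP BOUNDS FOR THE KANTOROVICH RELAXATION

### 3.1 THE MONGE-KANTOROVICH GAP

**Motivations** From now on, $K\ge2$ and $D\in[0,1]^{N\times N}$ has zero diagonal. A node in a dense cluster pays for its missing loop, and splitting the node reduces that payment. Each split gains little. The issue is how many nodes can profit from splitting at the same time.

**Worst-case gaps** Define

$$\mathrm{gap}_K(D)=\max_X\Phi(X)-\max_{X\text{ hard}}\Phi(X).$$

By (1), this is $N^2$ times the difference between the Monge and Kantorovich values. Let $\Lambda_{\rm dir}(N,K)$ be its supremum over unweighted digraphs with at most $N$ nodes, where opposite arcs are allowed. For $0<w\le1$, let $\Lambda_w(N,K)$ be its supremum over undirected graphs with at most $N$ nodes and all nonzero weights in $[w,1]$.

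### 3.2 MAIN RESULTS

Below, $c$ and $C$ are positive absolute constants. All proofs are in Appendix A.

**Theorem 1 (Gap for directed graphs)** *If $N\ge100K$, then*

$$cK^{1/3}N^{2/3}\le\Lambda_{\rm dir}(N,K)\le CK^{1/3}N^{2/3}.$$

*In the examples giving the lower bound, every optimal plan splits at least $cK^{1/3}N^{2/3}$ nodes.*

**Theorem 2 (Exact support bound for undirected graphs)** *For every simple undirected graph with $N$ nodes, the Kantorovich problem has an optimal plan with at most $N+2K-3$ nonzero entries. For every $K\ge2$, there are arbitrarily large simple graphs whose optimal plans all have exactly $N+2K-3$ nonzero entries and split $2K-3$ nodes.*

**Theorem 3 (Threshold at weight ratio two)** *Let $N\ge100K$ and $0<w\le1$. Let $m_*$ be the unique positive solution of*

$$2w-1+\left(\frac{m_*K}{N}\right)^2=\frac1{m_*}.\tag{2}$$

*Then*

$$cKm_*\le\Lambda_w(N,K)\le9K^2m_*.$$

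*Moreover, with constants depending only on $w$, we have $\Lambda_w(N,K)=\Theta(K)$ if $w>1/2$, and $\Lambda_w(N,K)=\Theta(N)$ if $w<1/2$.*

Write $\tau=2w-1$. For fixed $K$, solving (2) gives, uniformly in $w$,

$$\Lambda_w(N,K)\asymp\begin{cases}\min\{1/\tau,\ N^{2/3}\},&\tau\ge0,\\ \max\{N\sqrt{|\tau|},\ N^{2/3}\},&\tau\le0.\end{cases}$$

The critical window thus has width of order $N^{-2/3}$.

**Highlights** We record split nodes as edges of a multigraph on the clusters. At a sparsest optimum, the second variation of the energy is a positive definite form on these edges. For simple graphs, a parity argument then excludes subdivisions of the complete graph on four vertices, which gives the number $2K-3$. For digraphs, the form yields Gram matrices of root lattices, and we use their classification in the manner of Cameron et al. (1976).

### 3.3 CONNECTIONS WITH OTHER METHODS

**GW-based methods**

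- The upper bound of Theorem 2 also holds for any fixed diagonal target with entries in $[0,1]$. It therefore applies to **srGW** partitioning, where $D'=\mathbb I_K$.
- It fails for **GWL**, where cluster sizes are prescribed. For a complete graph, equal sizes and $D'=\mathbb I_K/K$, expression (1) is a constant plus $2\|X\|_F^2/K$. Its unique minimizer has $NK$ nonzero entries.

**Other methods**

- In **linear optimal transport**, cancelling cycles gives an optimal plan with at most $N+K-1$ nonzero entries (Peyré & Cuturi, 2019). Theorem 2 adapts this idea to a problem in which only some cycles can be cancelled.
- The EGWB paper identifies its Monge problem with **enhanced balanced Min-Cut** (Chen et al., 2020) and with **weighted symmetric NMF** over indicator matrices. Theorems 1 and 3 measure the additive integrality gap of its relaxation for those problems too.

## 4 EXAMPLES

### 4.1 TWO COMMUNITIES WITH A COMMON BRIDGE

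**Construction** The graph $G(n,m,w)$ consists of two *cores* of $n$ nodes each and a *bridge* of $m$ nodes. Each core is a clique of weight $1$, and there are no edges between the cores. Every bridge node is joined to every core node with weight $1$. The bridge is a clique of weight $w$. We use $\lfloor K/2\rfloor$ disjoint copies.

For $w=1/2$, this is the symmetrization of a digraph. Make the bridge a tournament and direct all other edges both ways.

**Results and discussion** Informally, sharing each bridge node equally between the cores gains about $wm$. Sending the whole bridge to one core, instead of dividing it evenly, gains about $\tau m^2/2$ plus a term of order $m^4/n^2$. Balancing these quantities leads to (2). For a tournament, $\tau=0$, so sharing remains profitable until $m$ has order $n^{2/3}$. Lemma 5 makes this comparison rigorous against all hard clusterings.

Table 1: Worst difference between the Monge and Kantorovich values, for $K\le N/100$

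| Input | Difference |
|---|---|
| Heat kernel | $0$ |
| Undirected, weights in $[w,1]$, fixed $w>1/2$ | $\Theta(K/N^2)$ |
| Directed, unweighted | $\Theta(K^{1/3}/N^{4/3})$ |
| Undirected, weights in $[w,1]$, fixed $w<1/2$ | $\Theta(1/N)$ |

### 4.2 A GRAPH WITH $2K-3$ SPLIT NODES

**Construction** Choose $p_1,\dots,p_{K-1}\in(1/2,1)$ and $p_K\in(0,1/(8K))$ with pairwise irrational ratios. For large $L$, take disjoint cores $C_1,\dots,C_K$, where $C_j$ is a typical random graph of edge probability $p_j$ on $\lfloor L/p_j^2\rfloor$ nodes.

Let $F$ consist of the path $1,2,\dots,K-1$ and all edges from these vertices to $K$. It has $2K-3$ edges. For every edge $e$ of $F$, add a *connector* $v_e$. For each end $j$ of $e$, join $v_e$ to $\lfloor L/p_j\rfloor+\beta_{ej}$ nodes of $C_j$. The integers $\beta_{ej}=o(L)$ are chosen in the proof. Finally, join two connectors exactly when both of their edges contain $K$.

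**Results and discussion** The core sizes make each connector nearly indifferent between its two cores, and the $\beta_{ej}$ make the remaining preference small. The clique of connectors at the sparse core then makes $\Phi$ strictly concave in the connectors' shares. Every optimum splits all of them.

## 5 CONCLUSION AND FUTURE WORK

Exactness of the EGWB relaxation does not extend to adjacency inputs. We have found the order of the loss for digraphs, the exact worst-case support size for simple graphs, and the weight threshold that separates these behaviors. The results concern global optima with diagonal targets. They do not bound the error of a local solver or cover the triangular targets used for Max-Dicut. For general weights near $w=1/2$, the sharp dependence on $K$ remains open.

## REFERENCES

Anonymous. An enhanced Gromov-Wasserstein barycenter method for graph-based clustering. Manuscript.

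F. Beier and S. Eckstein. Gromov-Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016, 2026.

P. Cameron, J.-M. Goethals, J. Seidel and E. Shult. Line graphs, root systems, and elliptic geometry. *J. Algebra*, 1976.

X. Chen et al. Enhanced balanced min cut. *Int. J. Comput. Vis.*, 2020.

S. Chowdhury and T. Needham. Generalized spectral clustering via Gromov-Wasserstein learning. *AISTATS*, 2021.

J. Conway and N. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 1999.

G. Dirac. In abstrakten Graphen vorhandene vollständige 4-Graphen und ihre Unterteilungen. *Math. Nachr.*, 1960.

C. Dufour, U. Naepels and L. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.

Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1981.

F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

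T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

R. Murray and A. Pickarski. On probabilistic embeddings in optimal dimension reduction. 2025.

G. Peyré and M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.*, 2019.

A. Scott, P. Seymour and S. Spirkl. Polynomial bounds for chromatic number II. Excluding a star-forest. *J. Graph Theory*, 2022.

H. Van Assel et al. Interpolating between clustering and dimensionality reduction with Gromov-Wasserstein. arXiv:2310.03398, 2023.

T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265, 2026.

C. Vincent-Cuaz et al. Semi-relaxed Gromov-Wasserstein divergence with applications on graphs. *ICLR*, 2022.

H. Xu, D. Luo and L. Carin. Scalable Gromov-Wasserstein learning for graph partitioning and matching. *NeurIPS*, 2019.

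# A APPENDIX

## A.1 MATHEMATICAL PRELIMINARIES

**Published results used**

- **(F1)** A simple graph with $v\ge2$ vertices and more than $2v-3$ edges contains a subdivision of the complete graph on four vertices (Dirac, 1960).
- **(F2)** If a graph has clique number at most $\omega$, and nonnegative vertex weights $x_i$ sum to $u$, then the sum of $x_ix_{i'}$ over ordered adjacent pairs is at most $(1-1/\omega)u^2$ (Motzkin & Straus, 1965).
- **(F3)** A positive definite integral lattice generated by vectors of squared length $2$ is an orthogonal sum of root lattices $\mathsf A_n,\mathsf D_n,\mathsf E_6,\mathsf E_7,\mathsf E_8$. Each vector of squared length $2$ lies in one summand. In $\mathsf A_n$ and $\mathsf D_n$, these vectors have the form $\pm\epsilon_l\pm\epsilon_{l'}$ for an orthonormal family $(\epsilon_l)$ (Witt's theorem; Conway & Sloane, 1999, Chapter 4).
- **(F4)** For each forest whose components are stars, graphs with no induced copy of it have chromatic number bounded by a polynomial in their clique number (Scott et al., 2022).
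- **(F5)** For fixed $p\in(0,1)$, with probability tending to one, the random graph on $n$ vertices with edge probability $p$ has all degrees $pn+o(n)$, and its adjacency matrix is within $o(n)$ of $p\mathbf 1\mathbf 1^\top$ in operator norm (Chernoff's bound; Füredi & Komlós, 1981).

**Transfer graphs** Fix an optimal $X$ with the fewest nonzero entries, and let $a_j$ be its densities. Since $W$ has zero diagonal, $0\le a_j<1$. Let $S_i=\{j:X_{ij}>0\}$.

A *transfer graph* is a multigraph on a set of clusters whose edges are labelled by nodes, such that the edges labelled $i$ form a forest on $S_i$. Its subgraphs are again transfer graphs. For edges $e,f$, let $W_{ef}$ be the weight between their labels.

Orient the edges arbitrarily. A vector $t\in\mathbb R^E$ defines a perturbation $T$ of $X$ that moves mass $t_e$ of the label of $e$ along $e$. The forest condition ensures that $T\ne0$ when $t\ne0$. At a cluster $j$, write $z_e=\pm t_e$ for the mass entering through $e$, and set

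$$q_j(z)=a_j^2\Big(\sum_{e\ni j}z_e\Big)^2-2a_j\sum_{e,f\ni j}W_{ef}z_ez_f,\qquad q(t)=\sum_jq_j.$$

**Linked edges** Two edges $e,f$ at a vertex are *linked* for a quadratic form at that vertex if the form is nonpositive at $\mathbf 1_e+\sigma\mathbf 1_f$ for some sign $\sigma$. This does not depend on orientations. We have

$$q_j(\mathbf 1_e-\mathbf 1_f)=4a_jW_{ef},\qquad q_j(\mathbf 1_e+\mathbf 1_f)=4a_j(a_j-W_{ef}).\tag{3}$$

Thus $e,f$ are linked for $q_j$ whenever $W_{ef}=0$ or $W_{ef}\ge a_j$.

## A.2 PROOFS OF THEOREMS

Lemmas 1 to 4 serve the upper bounds. Lemma 5 analyzes the example of Section 4.1.

**Lemma 1** *For every transfer graph, $q$ is positive definite. Distinct parallel edges satisfy $0<W_{ef}<1$.*

**Proof** Keep $a$ fixed and let $t\neq0$. The plan $X+\varepsilon T$ is feasible for small $\varepsilon$ of either sign. Along this line, (1) is a quadratic polynomial with leading coefficient $q(t)$. By optimality, its linear coefficient vanishes and $q(t)\ge0$. If $q(t)=0$, increase $\varepsilon$ until an entry vanishes. This gives an optimum with fewer nonzero entries, a contradiction.

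If parallel edges had weight $0$ or $1$, one of the vectors in (3) would give a nonpositive value at both ends, contradicting positive definiteness. ∎

**Lemma 2** *Let $0<w'\le1$. Suppose that $r\ge1$ edges of a transfer graph meet at $j$, have pairwise weights at least $w'$, and have only ends of density below $2w'$. If $a_j>1/2$, or if $j$ is a densest of these ends, then $r\le5/(2w'-a_j)$.*

**Proof** Move one unit into $j$ along each edge. A cluster $k$ meeting $r_k$ of the edges contributes at most

$$a_k^2r_k-a_k(2w'-a_k)r_k(r_k-1)$$

to $q$. Let $\bar a$ be the largest density of an end other than $j$. Lemma 1 gives

$$a_j(2w'-a_j)(r-1)<a_j^2+\bar a^2\le3a_j,$$

where the last inequality holds under either hypothesis. Hence $a_j>0$ and $r<1+3/(2w'-a_j)\le5/(2w'-a_j)$. ∎

**Lemma 3** *The gap is at most the number of split nodes of any optimal plan. Moreover, for every $\theta>0$, there is a transfer graph $H$ whose clusters all satisfy $1-a_j\ge\theta^2/40$ and for which*

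$$\mathrm{gap}_K(D)\le2\theta N+|E(H)|.$$

**Proof** Assign the nodes independently, sending $i$ to $j$ with probability $X_{ij}$, and keep $a$ fixed. Because $W_{ii}=0$, the expected increase of (1) is $\sum_{i,j}a_j^2X_{ij}(1-X_{ij})$. Therefore

$$\mathrm{gap}_K(D)\le\sum_i\Big(1-\sum_jX_{ij}^2\Big).\tag{4}$$

This holds for any optimal plan and proves the first claim.

Return to the sparsest optimum. Let $u_j$ be the mass that split nodes place in a nonempty cluster $j$. We claim that

$$1-a_j\ge\frac{u_j^2}{40s_j^2}.\tag{5}$$

This is immediate if $a_j\le1/2$. Otherwise, consider the split nodes present in $j$, and call two adjacent if their weight is at least $3/4$. Giving each node one edge from $j$ to another cluster of its support produces a transfer graph. By Lemma 2, a clique has at most $10$ nodes. By (F2), the ordered nonadjacent pairs, including equal pairs, have total mass at least $u_j^2/10$. Thus

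$$(1-a_j)s_j^2=\sum_{i,i'}(1-W_{ii'})X_{ij}X_{i'j}\ge u_j^2/40.$$

Let $J=\{j:u_j>\theta s_j\}$. Form $H$ on $J$ by choosing one edge in $S_i\cap J$ for each node with $|S_i\cap J|\ge2$. By (5), $H$ has the required property. These nodes contribute at most $|E(H)|$ to (4).

Any other split node, with mass $y_i$ outside $J$, contributes at most $1-(1-y_i)^2\le2y_i$. Finally, $\sum y_i\le\sum_{j\notin J}u_j\le\theta N$. ∎

**Lemma 4** *Suppose that each vertex of a simple graph with $v\ge2$ vertices carries a quadratic form in the variables of its incident edges. If the sum of the forms is positive definite and every pair of edges at every vertex is linked, then the graph has at most $2v-3$ edges.*

**Proof** Fix a witnessing sign for each linked pair. Define the sign of a cycle as the product of the signs of its consecutive pairs of edges.

If a cycle has sign $+1$, we can assign values $\pm1$ to its edges so that consecutive values have the witnessing ratio. Assign zero elsewhere. Every vertex form is then nonpositive, a contradiction. So all cycles have sign $-1$.

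A subdivision of the complete graph on four vertices has seven cycles. Each pair of edges at a branch vertex lies on two of them, and each pair at a subdividing vertex lies on four. The product of the seven signs is therefore $+1$, whereas $(-1)^7=-1$. There is no such subdivision, and (F1) applies. ∎

**Lemma 5** *Let $n\ge10$, $1\le m\le n/5$ and $0<w\le1$. Put $\kappa=\max\{0,\ 2\tau+6/n+14m^2/n^2\}$. The union of $\lfloor K/2\rfloor$ disjoint copies of $G(n,m,w)$ satisfies*

$$\mathrm{gap}_K\ge\lfloor K/2\rfloor\,m\left(\frac{4w}5-\frac{\kappa m}4\right).$$

**Proof** A nonempty set of $y$ nodes from one core and $u$ nodes from its bridge has $d$-value

$$h(y,u)=y+u-1-\frac{\gamma}{y+u},\qquad\gamma=(1-w)u(u-1).$$

With $s=y+u$, this gives

$$h^2=(s-1)^2-2\gamma+2\gamma/s+\gamma^2/s^2.\tag{6}$$

*An affine majorant.* For real $u\in[0,m]$, put $g(u)=h(n,u)^2$ and

$$\rho(u)=\frac{\gamma}{n+u}=(1-w)\left(u-n-1+\frac{n(n+1)}{n+u}\right).$$

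Then $\rho\le m^2/n$, $|\rho'|\le2m/n$ and $0\le\rho''\le3/n$. By (6),

$$g''=2\tau+2\rho''+2\rho'^2+2\rho\rho''\le\kappa.$$

Also $\partial_uh(n,u)=1-\rho'\ge3/5$. Hence $h(n,u)\ge n-1$ and $g'\ge m$. By Taylor's theorem, the affine function

$$b_0+b_1u:=g(m/2)+g'(m/2)(u-m/2)+\kappa m^2/8$$

dominates $g$ on $[0,m]$. Its coefficients satisfy $b_0\ge(n-1)^2$ and $b_1\ge m$.

*Hard clusterings.* Give each core node the price $b_0/n$ and each bridge node the price $b_1$. We show that $d(\mathbf 1_S)^2$ is at most the total price of $S$, for every nonempty set $S$. The number $d(\mathbf 1_S)$ is a weighted average of the values of the parts of $S$ in the separate copies. As prices are nonnegative, it suffices to treat one copy.

Suppose $S$ meets at most one core. If $u=0$, use $(y-1)^2\le y(n-1)^2/n$. If $u\ge1$, then $\gamma\ge0$, so (6) is convex in $y\in[0,n]$. At $y=0$ it equals $w^2(u-1)^2\le b_1u$. At $y=n$ it equals $g(u)\le b_0+b_1u$. The claim follows for all $y$.

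Suppose $S$ meets both cores. Moving its nodes from the less occupied core to the more occupied one does not decrease $d$ and preserves the price. We may therefore assume that $S$ contains one whole core, $y$ nodes of the other, and $u$ bridge nodes. Put $d_0=h(n,u)\ge n-1$. Then

$$d(\mathbf 1_S)-d_0=\frac{y(y-1+2u-d_0)}{|S|}\le\frac{2uy}{|S|}.$$

Both values lie in $[0,|S|]$, so

$$d(\mathbf 1_S)^2\le g(u)+4uy\le b_0+b_1u+yb_0/n.$$

Here we used $4u\le n-2\le b_0/n$. This proves the claim. Summing over clusters, every hard clustering has value at most $2b_0+b_1m=2g(m/2)+\kappa m^2/4$ per copy.

*A soft clustering.* Give each core its own cluster, together with half of every node of its bridge. Each such cluster has

$$d=h(n,m/2)+\frac{wm}{4(n+m/2)}.$$

The value per copy is at least

$$2g(m/2)+wm\,\frac{n-1}{n+m/2}\ge2g(m/2)+\frac{4wm}5.$$

Subtracting the hard bound proves the lemma. ∎

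### Proof of Theorem 1

For the lower bound, use Lemma 5 with $w=1/2$, $n=\lfloor N/(2K)\rfloor\ge50$ and $m=\lfloor n^{2/3}/5\rfloor\ge1$. The resulting digraph has at most $N$ nodes. Since

$$\kappa m=6m/n+14m^3/n^2\le1,$$

its gap is at least $\lfloor K/2\rfloor m/10\ge cK^{1/3}N^{2/3}$. Lemma 3 gives the claim about split nodes.

For the upper bound, $W$ has entries in $\{0,1/2,1\}$. Let $H$ be a transfer graph whose clusters satisfy $1-a_j\ge\delta>0$, and put $\alpha=5/\delta$. We will prove

$$|E(H)|\le208\,\alpha K.\tag{7}$$

Lemma 3 with $\theta=(K/N)^{1/3}$ and $\delta=\theta^2/40$ then completes the proof.

*Step 1: heads and tails.* Orient each edge toward an end of larger density, breaking ties arbitrarily. Mark each cluster independently as a head or a tail with equal probability, and keep the edges directed from tails to heads. Some marking keeps at least a quarter of the edges. Fix it.

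For edges at $j$, let $M_j=(M_{ef})$, where $M_{ef}=1-2W_{ef}$. This matrix has unit diagonal and entries in $\{0,\pm1\}$. Since all edges at $j$ point the same way and $a_j\le1$,

$$q_j\le a_j\,t^\top M_jt.\tag{8}$$

Parallel edges have $M_{ef}=0$ by Lemma 1. Lemma 2 with $w'=1/2$ gives the following fact.

(∗) At a head, or at a tail with $a_j>1/2$, any family of edges with pairwise $M_{ef}=0$ has at most $\alpha$ members.

*Step 2: structure at a head $j$.* Let $t\ne0$ be supported on the edges at $j$. Each tail sees only parallel edges and has density at most $a_j$. Thus (8) gives

$$0<q(t)\le a_j\,t^\top(M_j+I)t.$$

Hence $M_j+I$ is the Gram matrix of linearly independent vectors $r_e$ of squared length $2$ with integer inner products. Apply (F3) to the lattice they generate. Every summand contains some $r_e$, so by (∗) there are at most $\alpha$ summands. Delete the at most $8\alpha$ edges in summands of type $\mathsf E$. All remaining vectors have the form $\pm\epsilon_l\pm\epsilon_{l'}$.

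Choose a maximal family of these vectors with disjoint index pairs, and let $U$ be the set of its indices. By (∗), $|U|\le2\alpha$. Every remaining vector has an index in $U$.

Call a vector *good* if it has an index outside $U$ that no other vector uses. Let $b$ count the other vectors, and let $U'$ be the set of indices outside $U$ used at least twice. Then $b\ge2|U'|$, while linear independence gives $b\le|U|+|U'|$. So $b\le4\alpha$. Delete these $b$ edges.

Group the good vectors into at most $2\alpha$ *bundles* according to their index in $U$, and let $\sigma_e$ be the sign of $r_e$ at that index. On the remaining edges,

$$t^\top M_jt=\sum_{\text{bundles }B}\Big(\sum_{e\in B}\sigma_et_e\Big)^2.\tag{9}$$

Two edges of a bundle have $M_{ef}\neq0$, so their tails are distinct. Finally, delete all bundles with at most $18$ edges. In total, we have deleted at most $8\alpha+4\alpha+36\alpha=48\alpha$ edges at each head.

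*Step 3: structure at a tail $j$ with $a_j>1/2$.* We claim that distinct remaining edges $e,f,g$ at $j$ satisfy

$$M_{ef}M_{fg}\ne0\quad\Longrightarrow\quad M_{eg}\neq0.$$

Suppose not. Set $t_e=M_{ef}$, $t_f=-1$ and $t_g=M_{fg}$. Then $t^\top M_jt=3-4=-1$.

The three edges lie in distinct bundles, each having at least $19$ distinct tails. We can therefore choose six further edges from each bundle so that their $18$ tails are distinct and different from $j$. Give these edges values $\pm1/6$ that cancel the three bundle sums in (9), and give all other edges the value zero.

By (8), the heads contribute at most $0$ to $q$. The $18$ new tails contribute at most $18/36$, and $j$ contributes at most $-a_j<-1/2$. This contradicts Lemma 1 and proves the claim.

Thus $M_{ef}\ne0$ is an equivalence relation on the remaining edges at $j$. By (∗), it has at most $\alpha$ classes.

*Step 4: counting.* Replace each head by one vertex per bundle, and each tail of density above $1/2$ by one vertex per class. Give each new vertex the corresponding diagonal block of $a_jM_j$. Its entries are $\pm a_j$, so all pairs at that vertex are linked.

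Leave the other tails unchanged, with their forms $q_j$. All pairs there are linked by (3), since every positive weight is at least $1/2\ge a_j$.

The new graph has at most $2\alpha K$ vertices. It is simple, because a bundle has distinct tails. The sum of its forms dominates $q$ by (8), so it is positive definite. By Lemma 4, at most $4\alpha K$ edges remain. Hence $|E(H)|/4\le48\alpha K+4\alpha K$, which is (7). ∎

### Proof of Theorem 2

Choose a spanning tree on every $S_i$. The resulting transfer graph has $\|X\|_0-N$ edges, where $\|X\|_0$ counts nonzero entries. All weights are $0$ or $1$, so this graph is simple by Lemma 1, and all pairs are linked by (3). Lemma 4 gives $\|X\|_0-N\le2K-3$. This argument uses only $0\le a_j\le1$ and optimality with $a$ fixed, so it also covers the fixed targets of Section 3.3.

For sharpness, take the graph of Section 4.2 with cores satisfying (F5). Keep $K$ fixed and let $L\to\infty$. Steps 1 and 2 hold for any choice of $\beta_{ej}=o(L)$.

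*Step 1: optimal plans keep the cores intact.* For an optimal plan, let $Ly_{kj}$ be the mass of $C_k$ in cluster $j$. Consider any subsequence along which $y$ converges. Its limit satisfies $\sum_jy_{kj}=p_k^{-2}$. The edges at connectors contribute $O(\sqrt L)$ in operator norm. By (F5),

$$\lim\frac{\Phi}{L^2}=\sum_j\left(\frac{\sum_kp_ky_{kj}^2}{\sum_ky_{kj}}\right)^2\le\sum_{j,k}(p_ky_{kj})^2\le\sum_kp_k^{-2},$$

where a zero column contributes zero. The first inequality holds because each fraction is a weighted mean of the numbers $p_ky_{kj}$. It is strict if a column has two positive entries. The second is strict if a row has two positive entries.

Giving each core its own cluster attains the last expression in the limit. So, after relabelling, cluster $j$ of any optimal plan differs from $C_j$ by mass $o(L)$. In particular, $a_j\to p_j$ and $d(x_j)=L/p_j+o(L)$. Now

$$\frac{\partial\Phi}{\partial X_{ij}}=2a_j\big(2(Wx_j)_i-d(x_j)\big).\tag{10}$$

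Uniformly in $i$, this is $2L+o(L)$ if $i\in C_j$ or if $i=v_e$ with $j\in e$. It is $-2L+o(L)$ otherwise. By optimality, entries of the second kind vanish.

Orient $F$. Every optimal plan is now described by a point $t\in[-1/2,1/2]^{E(F)}$, where $v_e$ places mass $1/2+t_e$ at the head of $e$ and the rest at its tail.

*Step 2: strict concavity.* Differentiate $d=d(x_j)$ with respect to the masses of the connectors at $j$. Uniformly on the cube,

$$\partial_ed=\frac{2(Wx_j)_{v_e}-d}{s_j}\to p_j,\qquad\partial_e\partial_fd=\frac{2W_{v_ev_f}-\partial_ed-\partial_fd}{s_j}.$$

Hence $\partial_e\partial_f(d^2)\to4p_jW_{v_ev_f}-2p_j^2$. Let $Z_j$ be the net flow of $t$ into $j$. The Hessian form of $\Phi$ converges uniformly to $-2q^*$, where

$$q^*(t)=\sum_jp_j^2Z_j^2-2p_K\Big(Z_K^2-\sum_{e\ni K}t_e^2\Big).$$

Since $\sum_jZ_j=0$, we have $Z_K^2\le K\sum_{j<K}Z_j^2$. As $2p_KK<1/4$,

$$q^*(t)\ge\sum_{j<K}(p_j^2-\tfrac14)Z_j^2+2p_K\sum_{e\ni K}t_e^2.$$

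If the right side vanishes, then $t$ is a circulation on a path, so $t=0$. Thus $q^*$ has least eigenvalue $\lambda>0$.

*Step 3: choosing $\beta$.* Evaluate all quantities at $t=0$. Let $G_e$ and $a_j^0$ be the values of $\partial\Phi/\partial t_e$ and $a_j$ when $\beta=0$. By (10), $G_e=o(L)$.

Introducing $\beta=o(L)$ changes $d(x_j)$ by $o(1)$, changes $a_j$ by $o(1/L)$, and changes $(Wx_j)_{v_e}$ by $\beta_{ej}$. For an edge $e$ from $k$ to $j$, it follows that

$$\frac{\partial\Phi}{\partial t_e}(0)=G_e+4a_j^0\beta_{ej}-4a_k^0\beta_{ek}+o(1).$$

First take $\beta_{ek}=0$ and choose $\beta_{ej}=o(L)$ with $G_e+4a_j^0\beta_{ej}\in[0,4]$. The group $p_j\mathbb Z+p_k\mathbb Z$ is dense in $\mathbb R$, and $a^0\to p$. Bounded further changes to the two integers therefore bring the derivative within any fixed tolerance of zero, for all large $L$. Doing this for each edge, we obtain $\|\nabla\Phi(0)\|\le\lambda/8$.

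For large $L$, Step 2 now gives

$$\Phi(t)-\Phi(0)\le\frac\lambda8\|t\|-\frac\lambda2\|t\|^2.$$

Every maximizer has $\|t\|\le1/4$. Each of the $2K-3$ connectors is therefore split between exactly two clusters, and no other node is split. ∎

### Proof of Theorem 3

The left side of (2) increases and the right side decreases, so the solution is unique. Substitution shows that $1/2\le m_*\le2N/K$.

*Lower bound.* We may assume $w\ge1/4$. Indeed, decreasing $w$ enlarges the class of graphs, and at $w=1/4$ we already have $m_*\ge N/(\sqrt2K)$.

Apply Lemma 5 with $n=\lfloor N/(2K)\rfloor$ and $m=\lceil\varepsilon m_*\rceil$, where $\varepsilon=10^{-3}$. Then $n\ge\max\{50,N/(3K)\}$, $m_*\le6n$ and $m\le n/5$. The graph has at most $N$ nodes.

If $m=1$, then

$$\frac{4w}5-\frac{\kappa m}4\ge\frac{4w}5-\frac{\max\{\tau,0\}}2-\frac5n\ge\frac1{10}.$$

If $m\ge2$, then $m\le2\varepsilon m_*$, so $14m^2/n^2\le2(m_*K/N)^2$. Equation (2) gives $\kappa\le2/m_*+6/n$. Hence $\kappa m\le76\varepsilon$, and again $4w/5-\kappa m/4\ge1/10$.

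In both cases the gap is at least $\lfloor K/2\rfloor m/10\ge cKm_*$.

*Upper bound.* Apply Lemma 3 with $\theta=7m_*K/N$. Every cluster of $H$ satisfies

$$2w-a_j\ge\tau+\theta^2/40\ge1/m_*.$$

By Lemma 1, parallel edges have positive weight, hence weight at least $w$. Lemma 2, applied at the denser end, allows at most $5m_*$ edges between any two clusters. Thus

$$\mathrm{gap}_K(D)\le14Km_*+5\binom K2m_*\le9K^2m_*.$$

*Fixed $w<1/2$.* Equation (2) gives $Km_*\ge N\sqrt{1-2w}$, while Lemma 3 bounds the gap by $N$. So $\Lambda_w=\Theta(N)$.

*Fixed $w>1/2$.* The lower bound follows from $m_*\ge1/2$. For the upper bound, take a transfer graph with one edge per split node, and put $\omega=5/\tau$. By Lemmas 1 and 2, every parallel class has at most $\omega$ edges. Keep one edge from each class.

For a cluster $j$ with $a_j>w$, let $Q_j$ be the graph whose vertices are the remaining edges at $j$, adjacent when $W_{ef}>0$. By Lemma 2, its clique number is at most $\omega$.

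We claim that $Q_j$ has no induced subgraph consisting of a star with $12$ leaves and $15$ isolated vertices. Otherwise, put $z=3$ at the center, $z=1$ at the leaves and $z=-1$ at the isolated vertices. These values sum to zero, so $q_j\le-144a_jw<-36$. The other ends of these edges are distinct and contribute at most $9+12+15=36$. This contradicts Lemma 1.

By (F4), each $Q_j$ has a proper coloring with $\chi$ colors, where $\chi$ depends only on $w$. Choose one color independently and uniformly at each such cluster, and discard its incident edges of other colors. Every edge survives with probability at least $\chi^{-2}$.

In the surviving graph, a pair of edges at $j$ has weight zero if $a_j>w$. At any other cluster, it has weight zero or at least $w\ge a_j$. All pairs are therefore linked, and Lemma 4 leaves at most $2K-3$ edges. Hence at most $\omega\chi^2(2K-3)$ nodes are split. Lemma 3 gives $\Lambda_w=O(K)$. ∎
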